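# A Short Proof of the Error Bound for Median-and-Reset Estimation under Time-varying Sparse Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Li, Niazi, Liu, Mo and Johansson on linear systems with bounded noise, in which any $p$ sensors may be corrupted at each time. Their estimator fuses local observers by a median and resets those that stray from it. The theorem states that the error never exceeds a design parameter $\gamma$ and that an uncorrupted measurement never causes a reset. We prove it for a system in real Jordan form, under $2p$-sparse observability and the original gain and initial conditions. The proof consists of a matrix identity, the majority property of the median, and an induction on one scalar. It uses no observable subspace decomposition, and hence no assumption on geometric multiplicities. It also shows that, when the initial condition is dropped, the excess of the error over $\gamma$ is at least halved at each step.

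## 1. Introduction

A controller that receives measurements over a network cannot trust all of them. Secure state estimation asks for an error bound that holds however the data of a few sensors are falsified. In this paper, the adversary controls at most $p$ of the $m$ sensors of a linear time-invariant (LTI) system and may select them anew at every step.

For a fixed attacked set, three approaches are well developed. The first decodes the state from a window of measurements (Fawzi et al., 2014; Shoukry and Tabuada, 2016). The second runs estimators on many subsets of sensors and discards the inconsistent ones (Nakahira and Mo, 2018). The third assigns one observer to each sensor and combines their outputs robustly. Jeon et al. (2016) use a median for this purpose, and Lee et al. (2020) apply it entrywise in a basis adapted to the unobservable subspaces.

A time-varying attacked set is harder to handle, because an observer remembers false data after the attacker has moved on. Kim et al. (2019) reset their local observers and require enough sensors to remain clean over a time window. He et al. (2022) saturate the innovations, under a condition that implies one-step $2p$-sparse observability. Li et al. (2022) combine the median with a reset to the fused estimate. Their main theorem bounds the error under $2p$-sparse observability, a gain inequality and an initial condition, provided that every eigenvalue has geometric multiplicity one.

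The only proof of that theorem known to us is the original one. It first identifies the observable subspace of each sensor with a coordinate subspace, using a linear-independence lemma from earlier work. It then propagates a set of accurate observers through three implications, treating reset and unreset observers separately. We retain the estimator, its error recursion and the median argument, none of which is new here. Our contributions are the following.

- **No subspace decomposition:** The local models are justified by comparing the zero columns of two matrices. The proof needs no linear independence, no observability of the local models, and no restriction on geometric multiplicities.
- **One scalar induction:** The reset leaves every observer close to the fused estimate. The fused error is therefore the only quantity to be tracked, and one inequality yields both conclusions of the theorem with the original constants.
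- **Arbitrary initialization:** Under the same Jordan form, observability and gain hypotheses, this inequality also bounds the error for any initial estimate.

Section 2 sets up the problem and Section 3 introduces the local models. Section 4 recalls the estimator and proves the main result (Theorem 3). Section 5 concludes.

*Notations:* The $j$-th canonical basis vector is $\mathbf e_j$, and $[z]_j$ is the $j$-th entry of a vector $z$. The norm $\|\cdot\|_2$ is the Euclidean norm of a vector or the largest singular value of a matrix, and $\|z\|_\infty=\max_j|[z]_j|$.

## 2. Problem Formulation

We study the system

$$x(k+1)=Ax(k)+w(k),\tag{1}$$

$$y(k)=Cx(k)+v(k)+a(k),\tag{2}$$

where $x(k)\in\mathbb R^n$, $y(k)\in\mathbb R^m$, $\|w(k)\|_2\le\mathcal B_w$ and $\|v(k)\|_2\le\mathcal B_v$ for all $k\ge0$. The sensors are indexed by $\mathcal I=\{1,\dots,m\}$, and $C_i$ is the $i$-th row of $C$. The vector $a(k)$ is chosen by the adversary. The *good* sensors at time $k$ are those in

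$$\mathcal G(k)\triangleq\{i\in\mathcal I\mid a_i(k)=0\}.$$

**Definition 1** (Time-varying sparse attack). An attack is *time-varying $p$-sparse* if $|\mathcal G(k)|\ge m-p$ for every $k$. $\diamond$

**Definition 2** (Sparse observability). For $s<m$, the pair $(A,C)$ is *$s$-sparse observable* if it remains observable when any $s$ rows of $C$ are deleted. $\diamond$

## 3. Preliminaries on Local Models

We work under two assumptions.

**Assumption 1.** The matrix $A$ is in real Jordan form. $\diamond$

**Assumption 2.** The pair $(A,C)$ is $2p$-sparse observable. $\diamond$

**Remark 1.** Li et al. (2022) place $A$ in Jordan form and define the median by ordering, which requires real coordinates. We therefore use the real Jordan form, which is the usual one when the spectrum is real. A block for nonreal eigenvalues $\mu\pm\mathrm i\nu$ has cells $\left[\begin{smallmatrix}\mu&\nu\\-\nu&\mu\end{smallmatrix}\right]$ on its diagonal and cells $I_2$ immediately above them. All norms refer to these coordinates. $\diamond$

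Let $O_i$ be the matrix with rows $C_i,C_iA,\dots,C_iA^{n-1}$, and define

$$\mathcal Q_i\triangleq\{j\mid O_i\mathbf e_j\ne0\},\qquad \mathcal F_j\triangleq\{i\mid O_i\mathbf e_j\ne0\},\qquad n_i\triangleq|\mathcal Q_i|.$$

Let $H_i$ be the $n_i\times n$ matrix with rows $\mathbf e_j^\top$, $j\in\mathcal Q_i$. It selects $n_i$ entries of a vector, so

$$\|H_iz\|_2\le\|z\|_2,\qquad \|H_iz\|_2\le\sqrt{n_i}\,\|z\|_\infty.\tag{3}$$

The local model of sensor $i$ is given by $\tilde A_i\triangleq H_iAH_i^\top$ and $\tilde C_i\triangleq C_iH_i^\top$. It is empty if $C_i=0$.

**Lemma 1.** *Under Assumption 1, every $i\in\mathcal I$ satisfies*

$$\tilde A_iH_i=H_iA,\qquad \tilde C_iH_i=C_i.\tag{4}$$

**Proof.** See Appendix A. $\square$

Li et al. (2022) state (4) for matrices whose eigenvalues have geometric multiplicity one. In that case $n_i$ also equals $\operatorname{rank}O_i$, and they use the symbol in both senses. Our proof does not need this equality, but Appendix B verifies it so that the two statements can be compared.

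The identities (4) say less than a decomposition into observable subspaces. For example, take

$$A=\begin{bmatrix}\lambda&0&0\\0&\lambda&1\\0&0&\lambda\end{bmatrix},\qquad C_1=\begin{bmatrix}1&0&1\end{bmatrix}.$$

Here $\mathcal Q_1=\{1,3\}$, although $O_1$ has rank one. The local model $\tilde A_1=\lambda I_2$, $\tilde C_1=[1\ \ 1]$ is unobservable, and yet (4) holds.

## 4. Secure Estimation Analysis

This section recalls the estimator of Li et al. (2022) and then proves its error bound.

### 4.1 The Estimation Algorithm

A *median* of a finite list of real numbers is any number $t$ such that at least half of the list is $\le t$ and at least half is $\ge t$. For a list of odd length it is the middle value. For a list of even length any choice is allowed.

Fix $\gamma>0$ and gains $L_i\in\mathbb R^{n_i}$, and put $M_i\triangleq\tilde A_i-L_i\tilde C_i$.

**Algorithm 1.** Set $\eta_i^+(0)=H_i\hat x(0)$ for all $i\in\mathcal I$. For $k=1,2,\dots$, perform three steps.

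(i) *Update.* For each sensor $i$,

$$\eta_i(k)=M_i\eta_i^+(k-1)+L_iy_i(k-1).\tag{5}$$

(ii) *Fusion.* For each coordinate $j$,

$$[\hat x(k)]_j=\operatorname{med}\left\{[H_i^\top\eta_i(k)]_j,\ i\in\mathcal F_j\right\}.\tag{6}$$

(iii) *Reset.* For each sensor $i$,

$$\eta_i^+(k)=\begin{cases}\eta_i(k)&\text{if }\|\eta_i(k)-H_i\hat x(k)\|_2\le(\sqrt{n_i}+1)\gamma,\\ H_i\hat x(k)&\text{otherwise.}\end{cases}$$

The initial local estimates $\eta_i(0)$ are understood to be related to $\hat x(0)$ by (6). This does not restrict $\hat x(0)$, since one may take $\eta_i(0)=H_i\hat x(0)$.

### 4.2 Security of the Algorithm

We first record the standard majority argument for the median. The count of sensors in its proof appears in Lee et al. (2020, Lemma 1).

**Lemma 2.** *Let Assumption 2 hold. If $\|\eta_i(k)-H_ix(k)\|_2\le r$ for at least $m-p$ sensors, then $\|\hat x(k)-x(k)\|_\infty\le r$.*

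**Proof.** Fix $j$. Deleting the sensors in $\mathcal F_j$ makes $\mathbf e_j$ unobservable, so $|\mathcal F_j|>2p$. For $i\in\mathcal F_j$, the difference $[H_i^\top\eta_i(k)]_j-[x(k)]_j$ is an entry of $\eta_i(k)-H_ix(k)$. Thus at most $p$ of the numbers in (6), which is fewer than half, lie farther than $r$ from $[x(k)]_j$. Every median is therefore within $r$ of $[x(k)]_j$. $\square$

The next statement is the main theorem of Li et al. (2022), without their hypothesis on geometric multiplicities. Condition (7) is their gain inequality with the denominator cleared.

**Theorem 3.** *Let Assumptions 1 and 2 hold, together with the following conditions.*

*(a) Every $i\in\mathcal I$ satisfies*

$$(2\sqrt{n_i}+1)\gamma\,\|M_i\|_2+\mathcal B_w+\|L_i\|_2\mathcal B_v\le\gamma.\tag{7}$$

*(b) Either $\|\hat x(0)-x(0)\|_\infty\le\gamma$, or $\|\eta_i(0)-H_ix(0)\|_2\le\gamma$ for at least $m-p$ sensors.*

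*Then, for every time-varying $p$-sparse attack and every $k\ge0$, Algorithm 1 satisfies*

$$\|\hat x(k)-x(k)\|_\infty\le\gamma.\tag{8}$$

*In addition, no sensor $i\in\mathcal G(k)$ is reset at time $k+1$:*

$$\|\eta_i(k+1)-H_i\hat x(k+1)\|_2\le(\sqrt{n_i}+1)\gamma.\tag{9}$$

**Proof.** Write $\varepsilon(k)\triangleq\|\hat x(k)-x(k)\|_\infty$. Whatever the attack, the initialization and the reset rule enforce

$$\|\eta_i^+(k)-H_i\hat x(k)\|_2\le(\sqrt{n_i}+1)\gamma\qquad\text{for all }i\in\mathcal I,\ k\ge0.\tag{10}$$

By Lemma 1, $M_iH_i=H_iA-L_iC_i$. For $i\in\mathcal G(k)$, equations (1), (2) and (5) therefore give

$$\eta_i(k+1)-H_ix(k+1)=M_i\big(\eta_i^+(k)-H_ix(k)\big)-H_iw(k)+L_iv_i(k).$$

Adding and subtracting $H_i\hat x(k)$ inside the parentheses, and using (3) and (10), we obtain

$$\|\eta_i(k+1)-H_ix(k+1)\|_2\le\|M_i\|_2\big((\sqrt{n_i}+1)\gamma+\sqrt{n_i}\,\varepsilon(k)\big)+\mathcal B_w+\|L_i\|_2\mathcal B_v.\tag{11}$$

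Condition (b) gives $\varepsilon(0)\le\gamma$, either directly or by Lemma 2. If $\varepsilon(k)\le\gamma$, then the right side of (11) is at most $\gamma$ by (7). Since $|\mathcal G(k)|\ge m-p$, Lemma 2 yields $\varepsilon(k+1)\le\gamma$. This proves (8) by induction.

Finally, for $i\in\mathcal G(k)$, the vectors $\eta_i(k+1)$ and $H_i\hat x(k+1)$ lie within Euclidean distances $\gamma$ and $\sqrt{n_i}\,\gamma$ of $H_ix(k+1)$, respectively. This proves (9). $\square$

**Remark 2.** Inequality (10) holds for attacked and good sensors alike. This is why the proof need not record which observers were accurate, or which were reset, at earlier times. $\diamond$

Inequality (11) was derived without condition (b), so it also describes the recovery from a poor initial estimate.

**Corollary 4.** *Let Assumptions 1 and 2 and condition (a) hold. For every initial estimate, every time-varying $p$-sparse attack and every $k\ge0$,*

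$$\|\hat x(k)-x(k)\|_\infty\le\gamma+2^{-k}\max\big\{\|\hat x(0)-x(0)\|_\infty-\gamma,\ 0\big\}.$$

**Proof.** Condition (7) implies $\sqrt{n_i}\,\|M_i\|_2\le1/2$. If $\varepsilon(k)\le\gamma+d$ with $d\ge0$, then by (7) the right side of (11) is at most $\gamma+\sqrt{n_i}\,\|M_i\|_2\,d\le\gamma+d/2$. Lemma 2 gives $\varepsilon(k+1)\le\gamma+d/2$, and the claim follows by induction. $\square$

The corollary concerns only the estimation error. Without condition (b), we do not claim (9).

## 5. Concluding Remarks

Under the hypotheses of Theorem 3, the error bound follows from one loop. The reset keeps all observers near the fused estimate, one clean measurement then makes an observer accurate, and the median passes this accuracy to the next fused estimate.

The proof also covers some systems excluded by the original statement. For instance, let $A=2I_2$, and let each coordinate be measured directly by $2p+1$ sensors. Then $L_i=2$ gives $M_i=0$, and (7) holds for any positive $\gamma\ge\mathcal B_w+2\mathcal B_v$.

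Condition (7) nevertheless remains restrictive. An unobservable eigenvalue of $(\tilde A_i,\tilde C_i)$ is an eigenvalue of $M_i$ for every gain, so (7) forces its modulus to be at most $1/(2\sqrt{n_i}+1)$. The design of estimators for systems on which (7) cannot be met is not addressed here.

## Appendix A. Proof of Lemma 1

We test (4) on each $\mathbf e_j$. If $j\in\mathcal Q_i$, then $H_i^\top H_i\mathbf e_j=\mathbf e_j$, and both identities hold. If $j\notin\mathcal Q_i$, then $H_i\mathbf e_j=0$ and $O_i\mathbf e_j=0$. In particular $C_i\mathbf e_j=0$, so it remains only to show that $H_iA\mathbf e_j=0$.

The matrices $O_i$ and $H_i$ have the same zero columns, and column $j$ is one of them. Hence every vector of the form $z=\alpha\mathbf e_j+\beta\mathbf e_l$ satisfies

$$O_iz=0\ \Longrightarrow\ \beta\,O_i\mathbf e_l=0\ \Longrightarrow\ H_iz=\beta\,H_i\mathbf e_l=0.\tag{A.1}$$

By the Cayley–Hamilton theorem, $C_iA^t\mathbf e_j=0$ for all $t\ge0$. Thus $O_i\,q(A)\,\mathbf e_j=0$ for every polynomial $q$. If the spectrum is real, then $A\mathbf e_j$ equals $\lambda\mathbf e_j$ or $\lambda\mathbf e_j+\mathbf e_{j-1}$, and (A.1) with $z=A\mathbf e_j$ finishes the proof.

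If there are nonreal eigenvalues, write $A=S+N$, where $S$ consists of the $1\times1$ and $2\times2$ diagonal cells. Then $S$ is diagonalizable over $\mathbb C$, $N$ is nilpotent, and $SN=NS$. By the Jordan–Chevalley theorem, the two terms of any such splitting are polynomials in $A$ (Humphreys, 1972, Section 4.2). Each column of $S$ and of $N$ has at most one nonzero entry off the diagonal. So (A.1) applies to both $S\mathbf e_j$ and $N\mathbf e_j$, and adding the results gives $H_iA\mathbf e_j=0$. $\square$

## Appendix B. Agreement of the Two Definitions of $n_i$

This appendix is not used in the proofs above. We show that $|\mathcal Q_i|=\operatorname{rank}O_i$ when Assumption 1 holds and every eigenvalue has geometric multiplicity one.

Since $H_iA\mathbf e_j=0$ for $j\notin\mathcal Q_i$, the indices outside $\mathcal Q_i$ form an initial run of whole cells in each Jordan block. Hence $\tilde A_i$ is again in real Jordan form, with one block per real eigenvalue or conjugate pair. Each of its eigenvectors is thus a multiple of some $\mathbf e_l$ or $\mathbf e_l\pm\mathrm i\,\mathbf e_{l+1}$.

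The real matrix $O_iH_i^\top$ consists of the nonzero columns of $O_i$. By (4), its rows are $\tilde C_i\tilde A_i^t$ for $0\le t<n$, so its complex kernel is invariant under $\tilde A_i$. If this kernel were nonzero, it would contain an eigenvector of $\tilde A_i$, and some column of $O_iH_i^\top$ would vanish. The nonzero columns of $O_i$ are therefore linearly independent. $\square$
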